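# Sharp Comparison of Hyperbolic Sliced-Wasserstein and Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic and horospherical sliced-Wasserstein discrepancies are cheap substitutes for the Wasserstein distance on hyperbolic space. Bonet, Chapel, Drumetz and Courty introduced them and proved that they are pseudo-distances. We prove that each controls the Wasserstein distance through a Hölder inequality with a tail term. We also determine the exact exponential rate at which the best constant grows with the distance to the origin, in every dimension and for every order $p$. The rates of the two projections can differ. It follows that both discrepancies are distances, with different topologies. Under a polynomial moment bound, their optimal control of the Wasserstein distance is logarithmic, whereas in Euclidean space it is of Hölder type.

## 1 Introduction

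Hyperbolic representations of hierarchical data (Nickel & Kiela, 2017) place the deep levels of a hierarchy far from the origin. A discrepancy between distributions of such data is therefore useful only if it remains informative at large radii.

Bonet et al. (2023) proposed two such discrepancies, GHSW and HHSW, which average one-dimensional transport costs over the geodesics through an origin. They proved the pseudo-distance axioms and asked whether the discrepancies separate measures. The construction was later extended to Cartan–Hadamard manifolds, with separation proved for pullback Euclidean metrics (Bonet et al., 2025; see also Nguyen, 2025). On hyperbolic space, separation is closely related to earlier results. Lyons (2014) used the Klein model and the Cramér–Wold theorem to show that half-spaces determine measures, and the horospherical transform of functions has inversion formulas (Helgason, 2011; Rubin, 2014). These results give no bound on the Wasserstein distance.

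In Euclidean space, the first such bound is due to Bonnotte (2013). The optimal Hölder exponent on a ball was found by Carlier et al. (2025) for $p=1$ and by Zighem (2026) for every $p$. Hölder bounds persist under polynomial moment assumptions (Bobkov & Götze, 2024; Letrouit & Mérigot, 2026). There, the dependence on the radius follows from scaling. Hyperbolic space has no dilations, and to our knowledge the corresponding dependence has not been determined.

**Contributions.** We bound the Wasserstein distance by powers of GHSW and HHSW, up to the optimal Euclidean exponent, and find the best constant on a ball of radius $R$ within a factor $O(R^2)$ (Theorem 3.1). We identify the topology of each discrepancy (Corollary 3.4). We then obtain the exact order of the modulus of continuity under polynomial moment bounds, and sharp exponents for $p=1$ under exponential moment bounds (Section 4).

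## 2 Background

Throughout, $d\ge2$, $n=d-1$, $1\le p<\infty$, and $p'$ is the conjugate exponent. The uniform probability on $S^{d-1}$ is $\lambda$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $p$, fixed exponents, moment bounds and the order of a derivative. They never depend on a radius, a scale or the measures.

### 2.1 Optimal Transport

We write $W_p$ for the Wasserstein distance, also between positive measures of equal finite mass. If two absolutely continuous probabilities on $\mathbb R$ dominate $\rho(t)\,dt$, and $F$ is the difference of their distribution functions, then

$$W_p^p\le\int_{\{F\ne0\}}|F|^p\rho^{1-p}\,dt.\tag{1}$$

This is an identity for $p=1$. For $p>1$, it is the Benamou–Brenier bound for the linear interpolation, whose flux is $\pm F$ (Ambrosio et al., 2008, Theorem 8.3.1).

**Euclidean slicing.** Set

$$s_p=2+\frac{d-2}{\min(p,2)}.$$

Let $SW_p$ be the Euclidean sliced distance. By Zighem (2026, Theorem 1.1), the supremum of the $\gamma$ such that $W_p\lesssim SW_p^\gamma$ for all probabilities on the unit ball is $\min(1/p,1/s_p)$.

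### 2.2 Hyperbolic Spaces

**Lorentz model.** A point of $\mathbb L^d$ is $x=(\cosh r,\sinh r\,\theta)$, where $\theta\in S^{d-1}$ and $r=d_{\mathbb L}(x,x^0)$ is the distance to the origin. Let $D_R=\{r\le R\}$. The geodesic and horospherical coordinates in the direction $v\in S^{d-1}$ are the 1-Lipschitz functions

$$P^v(x)=\operatorname{artanh}(\tanh r\ \theta\cdot v),\qquad B^v(x)=\log(\cosh r-\sinh r\ \theta\cdot v).$$

With $Q^v=P^v$ or $Q^v=B^v$, the formula

$$HSW_p^p(\mu,\nu)=\int W_p^p(Q^v_\#\mu,Q^v_\#\nu)\,d\lambda(v)$$

defines $GHSW_p$ or $HHSW_p$ respectively. Statements about $HSW_p$ apply to both. In particular, $HSW_p\le W_p$.

**Klein model.** Put $z=\tanh r\,\theta$ and $u=1-|z|^2=\cosh^{-2}r$. Then $P^v=\operatorname{artanh}(z\cdot v)$, the metric is $|dz|^2/u+(z\cdot dz)^2/u^2$, and

$$\cosh d_{\mathbb L}(z,z_1)-1=\frac{|z-z_1|^2+(\sqrt u-\sqrt{u_1})^2}{2\sqrt{uu_1}}.\tag{2}$$

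**Half-space model.** Points are $(x,y)\in\mathbb R^n\times(0,\infty)$, the origin is $(0,1)$, and $\cosh d_{\mathbb L}-1=|(x,y)-(x_1,y_1)|^2/(2yy_1)$. All directions but one correspond to points $b\in\mathbb R^n$, with

$$B^b(x,y)=\log\frac{y^2+|x-b|^2}{y(1+|b|^2)},\qquad d\lambda=C(1+|b|^2)^{-n}\,db.\tag{3}$$

## 3 Comparison with the Wasserstein Distance

We first state the main theorem, then the two estimates behind it. Their proofs are in Appendix A, and those of the corollaries are in Appendix B.

### 3.1 Main Result

Define the tail term and the best comparison constant by

$$T_R(\mu,\nu)=\Big(\int_{\{r>R\}}r^p\,d(\mu+\nu)\Big)^{1/p},$$

$$\mathcal C(R,\gamma)=\inf\{C:\ W_p\le C\,HSW_p^\gamma\ \text{ on }\mathcal P(D_R)\}.$$

**Theorem 3.1 (Sharp comparison).** Let $0<\gamma\le1/s_p$ with $\gamma<1/p$, and set

$$\kappa=\frac{\gamma(d-1)}p\ \text{ for HHSW},\qquad\kappa=\max\Big\{\frac{\gamma(d-1)}p,\ \gamma d-1\Big\}\ \text{ for GHSW}.$$

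1. For all $\mu,\nu\in\mathcal P_p(\mathbb L^d)$ and $R\ge1$,
$$W_p(\mu,\nu)\lesssim R^2e^{\kappa R}\,HSW_p(\mu,\nu)^\gamma+T_R(\mu,\nu).\tag{4}$$
2. The rate $\kappa$ is optimal: for all large $R$,
$$e^{\kappa R}\lesssim\mathcal C(R,\gamma)\lesssim R^2e^{\kappa R}.$$
3. For large $R$, $\mathcal C(R,\gamma')=\infty$ whenever $\gamma'>1/p$. For GHSW, this also holds whenever $\gamma'>1/s_p$.

Since $\mathrm{Vol}(D_R)\asymp e^{(d-1)R}$, the horospherical bound says that $W_p$ is controlled by $\mathrm{Vol}(D_R)\,HHSW_p^p$, up to powers of $R$.

The two rates agree for $p\le2$. At the largest exponent, $\kappa=(d-1)/d$ for $p=1$, and $\kappa=(d-1)/(d+2)$ for $p=2$ and $d\ge3$. They can differ for larger $p$: if $d=6$, $p=3$ and $\gamma=1/4$, then $\kappa=5/12$ for HHSW and $\kappa=1/2$ for GHSW.

For comparison, transferring the Euclidean theorem through the Klein model gives the constant $e^{2R}$ for GHSW, and does not apply to HHSW.

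### 3.2 Smoothed Differences and Extremal Pairs

Fix a smooth $\chi\ge0$ supported in $(-1/2,1/2)$, with $\chi(0)>0$. For $\delta\le1$, let $K_\delta$ be the Markov operator whose kernel with respect to the volume is proportional to $\chi((\cosh d_{\mathbb L}-1)/\delta^2)$. It moves mass by at most $\delta$.

**Proposition 3.2 (Smoothed differences).** Let $\gamma,\kappa$ be as in Theorem 3.1 and $s=1/\gamma$. For all $\mu,\nu\in\mathcal P_p(\mathbb L^d)$, $R\ge1$ and dyadic $\delta\le1$,

$$\|K_\delta(\mu-\nu)\|_{L^1(D_R)}\lesssim R^2e^{s\kappa R}\,\delta^{-s}\,HSW_p(\mu,\nu).$$

As in Carlier et al. (2025) and Zighem (2026), we write test functions as averages of functions of one projection. We also follow the latter in interpolating between $L^\infty$ and $L^2$ bounds. The sharp rate requires three further steps:

- We extend test functions past the ideal boundary so that their moments vanish, which localizes the representation.
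- We convert plane waves into horospherical waves by a Fresnel integral.
- For GHSW, we estimate slopes only along the slices through a given point. Global Lipschitz constants are too large for this purpose.

**Proposition 3.3 (Extremal pairs).** There is $m_0>0$ such that the following hold for all large $R$.

1. For each projection and $0<m\le m_0$, some $\mu,\nu\in\mathcal P(D_R)$ satisfy $W_p\gtrsim m^{1/p}$ and $HSW_p\lesssim m\,e^{-(d-1)R/p}$.
2. If $d\ge3$, some $\mu,\nu\in\mathcal P(D_{R+1})$ satisfy $W_p\gtrsim e^{-R}$ and $GHSW_p\lesssim e^{-dR}$.

### 3.3 Properties

**Corollary 3.4 (Distances and topologies).** Both discrepancies are distances on $\mathcal P_p(\mathbb L^d)$. Convergence in $HHSW_p$ is equivalent to convergence in $W_p$. Convergence in $GHSW_p$ is equivalent to weak convergence.

## 4 Application to Unbounded Supports

**Polynomial moments.** In $\mathbb R^d$, a bounded moment of order $q>p$ yields a Hölder comparison (Letrouit & Mérigot, 2026, Theorem 1.8). On hyperbolic space, no polynomial moment does.

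**Corollary 4.1.** Fix $q>p$ and $M>0$, and let $\mu,\nu$ range over the probabilities with $\int r^q\le M$. As $\varepsilon\to0$,

$$\sup\{W_p(\mu,\nu):HSW_p(\mu,\nu)\le\varepsilon\}\asymp\big(\log(1/\varepsilon)\big)^{1-q/p}.$$

**Exponential moments.** These restore a Hölder bound.

**Corollary 4.2.** Fix $q>0$ and $M>1$. On the probabilities with $\int e^{qr}\le M$, the inequality $W_1\lesssim HSW_1^\gamma$ holds for

$$0<\gamma<\gamma_*:=\min\Big\{\frac1d,\ \frac q{q+d-1}\Big\}.$$

It fails for $\gamma>\gamma_*$ in the case of GHSW, and also in the case of HHSW when $q\le1$.

## 5 Conclusion and Discussion

Both hyperbolic sliced discrepancies are distances, and their control of $W_p$ deteriorates away from the origin at the exact rates of Theorem 3.1. For GHSW, the theorem covers every possible exponent except the endpoint $\gamma=1/p$. The same is true for HHSW when $p\ge(d+2)/2$. For smaller $p$, we do not know whether HHSW admits exponents above $1/s_p$. We also do not claim that the factor $R^2$ is optimal.

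## A Proofs

### A.1 Preliminaries

For functions $f$ and $\mathcal M$ on $\mathbb L^d$, write $f\prec\mathcal M$ if there are jointly Borel functions $g_v(t)$, bounded, and $w_v(t)\ge0$ such that

$$f=\int g_v\circ Q^v\,d\lambda(v),\qquad|g_v(t)-g_v(t')|\le|t-t'|\,\big(w_v(t)+w_v(t')\big),$$

and $\|v\mapsto w_v(Q^v(a))\|_{L^{p'}(\lambda)}\le\mathcal M(a)$ for every $a\in\mathbb L^d$. This relation is additive in $(f,\mathcal M)$.

**Lemma A.1.** If $f\prec\mathcal M$, then $|\int f\,d(\mu-\nu)|\le2\sup\mathcal M\cdot HSW_p(\mu,\nu)$.

*Proof.* For each $v$, Hölder's inequality for an optimal coupling gives

$$\Big|\int g_v\circ Q^v\,d(\mu-\nu)\Big|\le W_p(Q^v_\#\mu,Q^v_\#\nu)\big(\|w_v\circ Q^v\|_{L^{p'}(\mu)}+\|w_v\circ Q^v\|_{L^{p'}(\nu)}\big).$$

Apply Hölder's inequality in $v$, then Fubini's theorem. ∎

Put $\Lambda=1/\delta$. By duality and the symmetry of $K_\delta$, Proposition 3.2 follows from

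$$K_\delta\phi\prec CR^2e^{s\kappa R}\Lambda^s\qquad\text{whenever }|\phi|\le\mathbf 1_{D_R}.\tag{5}$$

We will split $\phi$ into pieces, each of which may be rotated about the origin.

Suppose that, in some chart and for each $x_1\in\operatorname{supp}\phi$, we have $\cosh d_{\mathbb L}(\cdot,x_1)-1=|V|^2$ on the unit ball around $x_1$, where the vector-valued map $V$ has derivatives $O(1)$ of every order. Differentiating $\chi(|V/\delta|^2)$ then gives

$$|\nabla^jK_\delta\phi|\lesssim\Lambda^j\qquad(j\ge0).\tag{6}$$

We also use the following consequence of Hölder's inequality, valid on a space of bounded measure:

$$\|N\|_\infty\lesssim\Lambda^d\ \text{ and }\ \|N\|_2\lesssim\Lambda^{(d+2)/2}\quad\Longrightarrow\quad\|N\|_{p'}\lesssim\Lambda^{s_p}.\tag{7}$$

### A.2 Proof of Proposition 3.2 for HHSW

**Lemma A.2.** Let $F$ be smooth and supported in a fixed compact subset of $\mathbb R^n\times(0,\infty)$, with $|\nabla^jF|\lesssim\Lambda^j$ for all $j\ge0$. There are $G\in C^1(\mathbb R^n\times\mathbb R)$ and $N\ge0$, with $\|N\|_{L^{p'}(\mathbb R^n)}\lesssim\Lambda^{s_p}$, such that

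$$Y^{n/2}F(X,Y)=\int_{\mathbb R^n}G\Big(c,\ Y+\frac{|X-c|^2}Y\Big)dc\qquad(Y>0),\tag{8}$$

$$|G(c,S)|\le C_\Lambda(1+|c|)^{-3d},\qquad|\partial_SG(c,S)|\le N(c)(1+|c|+|S|)^{-3d}.\tag{9}$$

*Proof.* Add to $F$ a bounded linear combination of fixed test functions supported in $\{Y<0\}$, so that all its moments of order less than $4d$ vanish. This preserves the derivative bounds and the left side of (8). It also gives $|\nabla^j\hat F(\zeta)|\lesssim|\zeta|^{4d-j}$ for $|\zeta|\le2$ and $j\le4d$.

Write $\zeta=(\xi,\eta)\in\mathbb R^n\times\mathbb R$. The numbers $\tau_\pm=(\eta\pm|\zeta|)/2$ solve

$$\tau-|\xi|^2/(4\tau)=\eta.\tag{10}$$

Take a smooth 0-homogeneous partition $\chi_++\chi_-=1$, with $\chi_\pm$ supported in $\{\pm\eta\ge-|\zeta|/2\}$. On that set, $|\tau_\pm|\asymp|\zeta|$, $1/4\le\partial_\eta\tau_\pm\le1$ and $|\nabla_\xi\tau_\pm|\le1/2$. Using principal powers, define

$$G(c,S)=(2\pi)^{-d}\sum_\pm\int\chi_\pm(\zeta)\Big(\frac{\tau_\pm}{i\pi}\Big)^{n/2}\hat F(\zeta)\,e^{i(\xi\cdot c+\tau_\pm S)}\,d\zeta.$$

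Split $G=\sum_{L\in2^{\mathbb Z}}G_L$ by a smooth dyadic partition on $|\zeta|\asymp L$, and put $\varrho=|c|+|S|$.

*Large $\varrho$.* The $\zeta$-gradient of the phase has norm at least $\max(|S|/4,|c|-|S|/2)\gtrsim\varrho$. For $L\le1$, integrating by parts $4d$ times gives $|G_L|+|\partial_SG_L|\lesssim L^d\varrho^{-4d}$.

For $L>1$, insert $\hat F(\zeta)=\int F(Z)e^{-i\zeta\cdot Z}dZ$. If $\varrho$ exceeds a large constant $C_0$, the full phase still has gradient $\gtrsim\varrho$. Hence $|G_L|+|\partial_SG_L|\lesssim L^{d+n/2+1}(L\varrho)^{-4d}$. Summing over $L$,

$$|G|+|\partial_SG|\lesssim\varrho^{-4d}\qquad(\varrho\ge C_0).$$

*Bounded $\varrho$.* Let $N_L(c)=\sup_{|S|\le C_0}|\partial_SG_L(c,S)|$. The terms with $L\le1$ have a bounded sum. For $L>1$,

$$\partial_SG_L(c,S)=\sum_\pm\big[\mathfrak a_L^\pm(D)e^{\pm iS|D|/2}F\big](c,S/2),$$

where $\mathfrak a_L^\pm$ is a symbol of order $n/2+1$ supported in $|\zeta|\asymp L$.

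We use the standard half-wave estimate. If $\mathfrak a$ is a symbol of order zero with this support and $t$ is bounded, the kernel of $\mathfrak a(D)e^{it|D|}$ has $L^1$ norm $O(L^{n/2})$ (Seeger et al., 1991; Stein, 1993, Ch. IX, §4). Applying it to $F$, and to $\Delta^dF$ with the symbol divided by $|\zeta|^{2d}$, yields

$$\|N_L\|_\infty\lesssim L^d\min\{1,(\Lambda/L)^{2d}\}.$$

Next, change variables from $\eta$ to $\tau_\pm$. Minkowski's inequality, Plancherel's theorem in $c$ and Cauchy–Schwarz in $\tau_\pm$ give

$$\|N_L\|_2\lesssim L^{1/2}L^{n/2+1}\|\hat F\|_{L^2(|\zeta|\asymp L)}\lesssim L^{(d+2)/2}\min\{1,(\Lambda/L)^{2d}\}.$$

Sum over $L$ and apply (7) on $\{|c|\le C_0\}$. This proves (9) and the bound on $N$, with $N=C\mathbf 1_{\{|c|\le C_0\}}\sum_LN_L+C(1+|c|)^{-d}$.

*The representation.* Insert $e^{-\epsilon|X-c|^2}$ in the right side of (8) and exchange the integrals. The Gaussian integral

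$$\int e^{i\xi\cdot c-(\epsilon-i\tau/Y)|X-c|^2}dc$$

has modulus at most $(\pi Y/|\tau|)^{n/2}$. As $\epsilon\to0$, it tends to $(i\pi Y/\tau)^{n/2}e^{i\xi\cdot X-iY|\xi|^2/(4\tau)}$. Dominated convergence, (10) and Fourier inversion give (8). ∎

*Proof of (5).* By symmetry, assume that $\phi$ is supported in the half $\{|x|^2+y^2\le1\}$ of the half-space model. Cut it along the cells

$$(x_0+[0,h)^n)\times(h/2,h],$$

where $h\in[e^{-R},1]$ is dyadic, $x_0\in h\mathbb Z^n$ and $|x_0|\lesssim1$.

Let $f$ be $K_\delta$ applied to one piece, and put $(X,Y)=((x-x_0)/h,\,y/h)$. By (6), Lemma A.2 applies to $F=Y^{-n/2}f$. With $b=x_0+hc$, formulas (3) and (8) give $f=\int g_b\circ B^b\,d\lambda$, where

$$g_b(t)=Ch^{-n}(1+|b|^2)^n\,G(c,S),\qquad S=h^{-1}(1+|b|^2)e^t.$$

Since $1+|b|\lesssim1+|c|$, (9) shows that $g$ is bounded and

$$|g_b'(t)|\le w_b(t):=Ch^{-n}N(c)(1+|c|+S)^{-d}.$$

As $w_b$ is nonincreasing, the required bound on increments follows.

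At $t=B^b(a)$, we have $S=Y_a+|X_a-c|^2/Y_a\ge2|X_a-c|$, so $|c|+S\ge|X_a|$. Moreover, $d\lambda\lesssim h^ndc$. Therefore

$$f\prec Ch^{-n/p}\Lambda^{s_p}\big(1+|x_a-x_0|/h\big)^{-d}.$$

The last factor has a bounded sum over $x_0\in h\mathbb Z^n$, because $d>n$. Summing over $h$ gives $K_\delta\phi\prec Ce^{nR/p}\Lambda^{s_p}$, which implies (5). ∎

### A.3 Proof of Proposition 3.2 for GHSW

For $\Phi\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates reads

$$\Phi(Z)=\int G_\Phi(\omega,\omega\cdot Z)\,d\lambda(\omega),\qquad G_\Phi(\omega,S)=C\int_{\mathbb R}|\tau|^n\hat\Phi(\tau\omega)e^{i\tau S}d\tau.\tag{11}$$

Thus $G_\Phi$ is a multiple of $|D_S|^n\mathcal R\Phi$, where $\mathcal R$ is the Euclidean Radon transform. Define

$$N_\Phi(\omega,S)=\sup_{S'\ne S}\frac{|G_\Phi(\omega,S')-G_\Phi(\omega,S)|}{|S'-S|}.$$

The second estimate below uses radial averaging, in the spirit of the theory of spherical maximal functions (Stein, 1993, Ch. XI).

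**Lemma A.3.** Suppose that $|\nabla^j\Phi|\lesssim\ell^j\mathbf 1_E$ for all $j\ge0$, where $E$ is compact and $\ell\ge1$. For $A\in\mathbb R^d$, let $\vartheta_A(Z)$ be the proportion of the segment $[A,Z]$ lying in $E$. Then

$$N_\Phi\lesssim\ell^d\sup_{\Pi\text{ hyperplane}}\mathcal H^n(E\cap\Pi),\qquad\int N_\Phi(\omega,\omega\cdot A)^2\,d\lambda(\omega)\lesssim\ell^{d+2}\int_E\vartheta_A.$$

*Proof.* A dyadic decomposition in $\tau$ gives

$$\|\partial_SG_\Phi\|_\infty\lesssim\ell^d\|\mathcal R\Phi\|_\infty+\ell^{-1}\|\partial_S^{d+1}\mathcal R\Phi\|_\infty,$$

which proves the first bound.

For the second, translate so that $A=0$, and set

$$\Psi(Z)=\int_0^1t^d\Phi(tZ)\,dt,\qquad T(Z)=\int_0^1t^d\mathbf 1_E(tZ)\,dt.$$

Then $\Psi$ is integrable, $\hat\Psi$ decays rapidly, and $|\nabla^j\Psi|\lesssim\ell^jT$. Also $G_\Psi(\omega,S)=\int_0^1t^dG_\Phi(\omega,tS)\,dt$, so $G_\Phi=(d+1)G_\Psi+S\,\partial_SG_\Psi$. It follows that

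$$N_\Phi(\omega,0)\le(d+2)\sup_S|\partial_SG_\Psi(\omega,S)|\lesssim\int|\tau|^d|\hat\Psi(\tau\omega)|\,d\tau.$$

By Cauchy–Schwarz, polar coordinates and Plancherel's theorem,

$$\int N_\Phi(\omega,0)^2d\lambda\lesssim\ell^{d+2}\int(1+|\zeta|/\ell)^{2d+2}|\hat\Psi|^2d\zeta\lesssim\ell^{d+2}\|T\|_2^2.$$

Finally, expanding the square and rescaling $Z$ gives

$$\|T\|_2^2=\frac2{d+2}\int_E\int_0^1t^d\mathbf 1_E(tZ)\,dt\,dZ\le\int_E\vartheta_0.\qquad∎$$

*Proof of (5).* We work in the Klein model and write $z=(z',z_d)$. Fix $k=2d$ and a small dyadic constant $h_0$.

The part of $\phi$ in $\{u>h_0^2\}$ satisfies (6) in the coordinates $z$. Since $\tanh$ is 1-Lipschitz, (11), Lemma A.3 and (7) show that its contribution is $\prec C\Lambda^{s_p}$.

Split the rest into shells $\{h^2/4<u\le h^2\}$, with $h\in[e^{-R},h_0]$ dyadic. Split each shell into boundedly many sectors, and rotate a given sector into $\{|z'|\le1/8,\ z_d>0\}$. Put

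$$\varphi(z')=\sqrt{1-|z'|^2},\qquad X=z'/h,\qquad U=(\varphi(z')-z_d)/h^2.$$

The smoothed piece is a function $F(X,U)$ supported in $\{|z'|\le1/4,\ U\asymp1\}$. In (2), the maps $(z-z_1)/h$ and $u/h^2=U(2\varphi-h^2U)\asymp1$ have bounded derivatives in $(X,U)$. Hence (6) applies to $F$.

**Step 1: radial frequencies.** Choose $\psi\in C_c^\infty(\mathbb R)$ with integral 1 and vanishing moments of orders $1,\dots,k-1$. Let $\psi_L=L\psi(L\,\cdot)$ and $L_0=\max(1,h\Lambda)$. With convolution in $U$ and dyadic $L$,

$$F=F*\psi_{L_0}+\sum_{L_0<L\le\Lambda}F*(\psi_L-\psi_{L/2})+(F-F*\psi_\Lambda).$$

There are $O(R)$ terms, since $\Lambda/L_0\le1/h$. Assign $L=L_0$ to the first and $L=\Lambda$ to the last.

Both $\psi-\psi_{1/2}$ and $\delta_0-\psi$ are $k$-th derivatives of compactly supported integrable functions, smooth in the first case. So every term but the first has the form

$$L^{-k}\partial_U^k\tilde F,\qquad|\nabla_X^i\partial_U^j\tilde F|\lesssim\Lambda^iL^j,\qquad\operatorname{supp}\tilde F\subset\{|z'|\le1/4,\ |U|\lesssim1\}.\tag{12}$$

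If $L_0=1$, subtract from the first term the function $\sum_{j<k}c_j(X)e_j(U)$. Here $c_j(X)$ is its $j$-th moment in $U$, and the $e_j\in C_c^\infty((-1,0))$ are dual to the monomials. This changes nothing in the unit ball and puts the term in the form (12).

If $L_0>1$, call the first term *exceptional*. It satisfies the bounds imposed on $\tilde F$ in (12).

**Step 2: rescaling.** For one term, set

$$H=L/\Lambda\in[h,1],\qquad\alpha=h/H,\qquad\ell=\Lambda/H.$$

An exceptional term has $\alpha=1$. Cut the term by a smooth partition of unity in $z'$, subordinate to balls of radius $\alpha/8$ whose centers $\theta'$ form a lattice of spacing $\asymp\alpha$. For one such cap, let $\theta=(\theta',\varphi(\theta'))$ and use the affine coordinates

$$Z'=(z'-\theta')/\alpha,\qquad Z_d=(1-z\cdot\theta)/\alpha^2.$$

Then $Z_d=\Gamma(Z')+\theta_dH^2U$, where $\Gamma=\alpha^{-2}(1-\theta'\cdot z'-\theta_d\varphi(z'))$. This function vanishes with its gradient at $0$, has bounded derivatives of every order, and satisfies $\nabla^2\Gamma\asymp I$. The piece $\Phi(Z)$ is supported in

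$$E=\{|Z'|\le1/8,\ |Z_d-\Gamma(Z')|\le CH^2\}.$$

Since $\Lambda/H=L/H^2=\ell$, (12) gives $\Phi=\ell^{-k}\partial_{Z_d}^k\tilde\Phi$ with $|\nabla^j\tilde\Phi|\lesssim\ell^j\mathbf 1_E$. Put $\Phi^*=\ell^{-k}\Delta^{k/2}\tilde\Phi$, which obeys the same bounds. For a large constant $C_0$,

$$G_\Phi=\omega_d^k\,G_{\Phi^*},\qquad|\partial_SG_{\Phi^*}(\omega,S)|\lesssim|S|^{-k}\quad(|S|\ge C_0).\tag{13}$$

The identity follows from (11). For the bound, $G_{\Phi^*}$ is $\ell^{-k}$ times the convolution of $\mathcal R\tilde\Phi$, which is bounded with bounded support, with a homogeneous distribution of degree $-d-k$. For an exceptional piece, we simply put $\Phi^*=\Phi$.

**Step 3: the size of $N=N_{\Phi^*}$.** Every line meets $E$ in length $O(H)$. Indeed, along the line, $Z_d-\Gamma(Z')$ has either its first or its second derivative bounded away from zero. By Fubini's theorem, hyperplane sections of $E$ have measure $O(H)$.

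Let $a$ be any point of the unit ball, with coordinates $A$, and let $z$ correspond to $Z\in E$. We have $|u|\lesssim h^2$ on $E$, $u(a)\ge0$, and

$$u((1-t)a+tz)=(1-t)u(a)+tu(z)+t(1-t)|z-a|^2.$$

So this point can lie in $E$ only if $t(1-t)|z-a|^2\lesssim h^2$. Hence $\vartheta_A(Z)\lesssim\min\{1,H^2/|Z'-A'|^2\}$. Integrating,

$$\int_E\vartheta_A\lesssim H^3\quad(d\ge2),\qquad\int_E\vartheta_A\lesssim H^4\log(2/H)\quad(d\ge3).$$

Let $\mathcal N=1+\sup_a\|N(\omega,\omega\cdot A)\|_{L^{p'}(d\lambda(\omega))}$. We claim that

$$\alpha^{-n/p}\mathcal N\lesssim R\,h^{-s\kappa}\Lambda^s,\qquad\text{where }s\kappa=\max\{n/p,\ d-s\}.\tag{14}$$

The constant term of $\mathcal N$ is harmless, since $\alpha\ge h$. For the other term, we apply Lemma A.3 and use $\alpha^{-n/p}=h^{-n/p}H^{n/p}$.

- If $p\le2$, the $L^\infty$ and $L^2$ norms are $O(\Lambda^dH^{-n})$ and $O(\Lambda^{(d+2)/2}H^{-n/2})$. The $L^{p'}$ norm is therefore $O(\Lambda^{s_p}H^{-n/p})$, which proves (14).
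- If $p>2$, then $s\ge(d+2)/2$ and $\Lambda H\ge1$, so $\ell^{(d+2)/2}\le(\Lambda H)^sH^{-d-2}$. For $d\ge3$, the $L^2$ norm is $O(R\Lambda^sH^{s-d})$. This proves (14), because $h\le H\le1$.
- If $p>2$ and $d=2$, the $L^2$ norm is $O(\Lambda^sH^{s-5/2})$. This suffices, because $s+1/p\ge p+1/p\ge5/2$.

**Step 4: return to $P^v$.** We have $(z-\theta)\cdot v=Z\cdot Mv$, where

$$Mv=\big(\alpha(v'-v_d\theta'/\theta_d),\ -\alpha^2v_d/\theta_d\big).$$

Since $G_\Phi(-\omega,-S)=G_\Phi(\omega,S)$, we may restrict to $v\cdot\theta\ge0$. Let $\beta=\alpha+|v-\theta|$ and $\omega=Mv/|Mv|$, and let $J=|\det M|\,|Mv|^{-d}$ be the Jacobian of $v\mapsto\omega$. Then

$$|Mv|\asymp\alpha\beta,\qquad|\omega_d|\lesssim\alpha/\beta,\qquad J\lesssim\alpha^{-n}.\tag{15}$$

By (11), $\Phi=\int g_v\circ P^v\,d\lambda(v)$ in the unit ball, where $g_v=0$ for $v\cdot\theta<0$ and otherwise

$$g_v(t)=2J\,G_\Phi(\omega,S(t)),\qquad S(t)=\frac{\tanh t-\theta\cdot v}{|Mv|}.$$

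Write $S_-=\max(-S,0)$. From $1-\tanh^2t\le2(1-\tanh t)$, we get $0<S'(t)\lesssim(\beta/\alpha)(1+S_-(t))$.

Suppose that the piece is not exceptional. Given $t'<t$, split $[t',t]$ at the point where $S=-C_0$, if there is one. Use the definition of $N(\omega,S(t))$ where $S\ge-C_0$, and the decay in (13) where $S\le-C_0$. This gives $|g_v(t)-g_v(t')|\le(t-t')\,w_v(t)$, with

$$w_v(t)=CJ\,\big(1+N(\omega,S(t))\big)\Big(\frac{\alpha}{\beta(1+S_-(t))}\Big)^{k-1}.$$

At $t=P^v(a)$, we have $S=\omega\cdot A$ and

$$|a-v|^2\le2(1-a\cdot v)\lesssim\beta^2(1+S_-).$$

Thus $\alpha+|a-\theta|\lesssim\beta(1+S_-)$. Changing variables from $v$ to $\omega$ gives $\|J(1+N)\|_{L^{p'}(d\lambda(v))}\le(\sup J)^{1/p}\mathcal N$. Since $k-1\ge d$,

$$\Phi\prec C\alpha^{-n/p}\mathcal N\,\big(1+|a-\theta|/\alpha\big)^{-d}.\tag{16}$$

For an exceptional piece, $\alpha=1$, $J\asymp1$ and $S$ is uniformly Lipschitz. Then (16) holds with $w_v(t)=CN(\omega,S(t))$.

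The last factor of (16) has a bounded sum over the lattice of caps. Apply (14), then sum over the $O(R)$ terms of Step 1 and over the dyadic $h\ge e^{-R}$. This proves (5). ∎

### A.4 Proof of Proposition 3.3

Both constructions hide a perturbation under a common background measure, a device also used by Zighem (2026, Section 4). The second uses random cancellation, as in discrepancy theory (Beck, 1984).

**Part 1.** Let $\mathcal B=\{|Z-e_d|\le1/2\}$. Map it into hyperbolic space by $z=(hZ',1-h^2Z_d)$ for GHSW, and by $(x,y)=hZ$ for HHSW. For small $h$, both maps are uniformly bi-Lipschitz, and $r=\log(1/h)+O(1)$ on their images. Choose $h\asymp e^{-R}$ so that the image lies in $D_R$.

Fix a small $\epsilon_0$ and a nonzero test function $\psi=\psi_1(Z')\psi_2(Z_d)$ supported in $\mathcal B_0=\{|Z-e_d|\le\epsilon_0\}$. Let $\varsigma$ have density $\partial_{Z_d}^d\psi$ for GHSW, and $\partial_{Z_1}^d\psi$ for HHSW. Set

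$$\mu=\mu_0+m\varsigma^+,\qquad\nu=\mu_0+m\varsigma^-.$$

Here $\mu_0$ is uniform on $\{2\epsilon_0\le|Z-e_d|\le1/2\}$ and carries the remaining mass, which is at least $1/2$ for $m\le m_0$. A fixed part of $\varsigma^+$ lies at distance $\gtrsim1$ from $\operatorname{supp}\nu$, so $W_p^p\gtrsim m$.

*GHSW.* Use the notation of (15) with $\theta=e_d$ and $\alpha=h$. By symmetry, assume $v_d\ge0$. The image of $\mu_0$ under $Z\mapsto\omega\cdot Z$ has density $\gtrsim1$ on $\omega\cdot\mathcal B_0$. The distribution function of the image of $\varsigma$ is $\omega_d^d\,\partial_S^{d-1}\mathcal R\psi$, which vanishes outside that interval.

On $\mathcal B$, the function $P^v$ depends only on $\omega\cdot Z$. This dependence is uniformly Lipschitz, as one sees on the diameter parallel to $\omega$. So (1) and (15) give

$$W_p(P^v_\#\mu,P^v_\#\nu)\lesssim m\,(1+|v-e_d|/h)^{-d}.$$

Integrating the $p$-th power yields $GHSW_p^p\lesssim m^ph^n$.

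*HHSW.* Write $Z=(X,Y)$ and $c=b/h$. On $\mathcal B$, the functions $B^b$ have gradient $\asymp1$ and uniformly bounded Hessian. For small $\epsilon_0$, every level set meeting $\mathcal B_0$ therefore has area $\gtrsim1$ in $\operatorname{supp}\mu_0$. By the coarea formula, $B^b_\#\mu_0$ has density $\gtrsim1$ on $B^b(\mathcal B_0)$.

For large $|c|$, such a level set is, near $\mathcal B_0$, the graph

$$Y(X)=\frac{2|X-c|^2}{S+\sqrt{S^2-4|X-c|^2}},\qquad S\asymp|c|^2,$$

and $|\nabla^jY|\lesssim|c|^{-j}$. Integrate first in $Y$, then by parts $d$ times in $X_1$. This gives $|\varsigma(B^b\le t)|\lesssim(1+|c|)^{-d}$, a bound that is trivial for bounded $c$. By (1) and (3),

$$HHSW_p^p\lesssim m^p\int(1+|b|/h)^{-dp}\,db\lesssim m^ph^n.$$

**Part 2.** Let $\epsilon=e^{-2R}$. Choose $I\asymp\epsilon^{-n}$ points $\theta_i\in S^{d-1}$ that are $\epsilon$-separated, and unit vectors $\xi_i\perp\theta_i$. Fix a nonzero radial test function $\psi$ supported in the ball of radius $1/4$. In the Klein model, let

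$$\varsigma_i=\epsilon^{-d}(\partial_{\xi_i}^d\psi)\Big(\frac{z-(1-3\epsilon)\theta_i}\epsilon\Big)dz,\qquad\varsigma=\frac1I\sum_i\pm\varsigma_i,$$

with independent uniform signs. The supports lie in $D_R$, at mutual Euclidean distances $\gtrsim\epsilon$. Normalize $\psi$ so that $\varsigma^\pm$ have mass $1/2$.

Let $\mu=\mu_0+\varsigma^+$ and $\nu=\mu_0+\varsigma^-$, where $\mu_0$ is uniform on $\{r=R+1\}$ with mass $1/2$. A fixed part of $\mu$ lies at Euclidean distance $\gtrsim\epsilon$ from $\operatorname{supp}\nu$, in a region where $u\asymp\epsilon$. Hence $W_p\gtrsim\sqrt\epsilon=e^{-R}$ for every choice of signs.

For $|t|\le R$, the density of $P^v_\#\mu_0$ is comparable to

$$\Big(1-\frac{\tanh^2t}{\tanh^2(R+1)}\Big)^{(d-3)/2}\cosh^{-2}t\asymp e^{-n|t|}.$$

The quantity $\varsigma_i(P^v\le t)$ is $O(|\xi_i\cdot v|^d)$. It vanishes unless $|t|\le R$ and $|\theta_i\cdot v-\tanh t|\le4\epsilon$. In that case, $|\xi_i\cdot v|^2\le1-(\theta_i\cdot v)^2\lesssim e^{-2|t|}$.

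Since $d\ge3$, a slab of width $O(\epsilon)$ has $\lambda$-measure $O(\epsilon)$. So only $O(\epsilon I)$ indices contribute, and Khintchine's inequality gives

$$\mathbb E\,|\varsigma(P^v\le t)|^p\lesssim\big(\epsilon I^{-1}e^{-2d|t|}\big)^{p/2}\asymp e^{-dp(R+|t|)}.$$

By (1),

$$\mathbb E\,GHSW_p^p\lesssim e^{-dpR}\int e^{-dp|t|+n(p-1)|t|}dt\lesssim e^{-dpR}.$$

Some choice of signs satisfies this bound. ∎

### A.5 Proof of Theorem 3.1

The next lemma adapts the multiscale argument of Zighem (2026, Theorem 1.3) to hyperbolic space and unbounded supports. Here $\|\cdot\|$ is the total variation norm.

**Lemma A.4.** Let $m_j=\|K_{2^{-j}}(\mu-\nu)\|$. For $R\ge1$,

$$W_p(\mu,\nu)\lesssim\sum_{j\ge0}2^{-j}m_j^{1/p}+R\,m_0^{1/p}+T_R(\mu,\nu).$$

*Proof.* For a signed measure $\sigma$ of mass zero, put $\mathcal W(\sigma)=W_p(\sigma^+,\sigma^-)$. Leaving the common mass in place shows that $W_p(\mu_1,\mu_2)\le\mathcal W(\mu_1-\mu_2)$. The triangle inequality through $K_\delta\sigma^+$ and $K_\delta\sigma^-$ then gives

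$$\mathcal W(\sigma)\le2\delta\|\sigma\|^{1/p}+\mathcal W(K_\delta\sigma).$$

Fix $j_*$. Set $\sigma_{j_*+1}=\mu-\nu$ and $\sigma_j=K_{2^{-j}}\sigma_{j+1}$ for $0\le j\le j_*$. Radial kernels on $\mathbb L^d$ commute, since their composition is radial and hence symmetric. Thus $\|\sigma_j\|\le m_j$ for $j\le j_*$, and iteration yields

$$W_p(\mu,\nu)\lesssim2^{-j_*}+\sum_j2^{-j}m_j^{1/p}+\mathcal W(\sigma_0).$$

The kernels move mass by at most 2 in total. Transporting through the origin therefore gives

$$\mathcal W(\sigma_0)^p\lesssim\int r^p\,d|\sigma_0|\le(R+2)^pm_0+\int_{\{r>R\}}(r+2)^p\,d(\mu+\nu).$$

Let $j_*\to\infty$. ∎

*Proof of the theorem.* Put $s=1/\gamma$ and $\varepsilon=R^2e^{s\kappa R}HSW_p(\mu,\nu)$. Proposition 3.2 on $D_{R+1}$ gives

$$m_j\lesssim\min\{1,2^{js}\varepsilon\}+(\mu+\nu)(r>R).\tag{17}$$

The last term is at most $R^{-p}T_R^p$. Since $s>p$, we have $\sum_j2^{-j}\min\{1,2^{js}\varepsilon\}^{1/p}\lesssim\varepsilon^{1/s}$. Lemma A.4 now gives $W_p\lesssim R\,\varepsilon^{1/s}+T_R$. As $s\ge2$, this proves (4) and the upper bound in Part 2.

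Proposition 3.3(1) with $m=m_0$ gives $\mathcal C(R,\gamma)\gtrsim e^{\gamma nR/p}$. For GHSW and $d\ge3$, Proposition 3.3(2) gives $\mathcal C(R,\gamma)\gtrsim e^{(\gamma d-1)R}$. For $d=2$, we have $\gamma d-1\le0$. This proves Part 2.

For Part 3, letting $m\to0$ in Proposition 3.3(1) excludes $\gamma'>1/p$. On a fixed ball $D_R$ in the Klein model, $d_{\mathbb L}$ is equivalent to the Euclidean distance and $\operatorname{artanh}$ is bi-Lipschitz on the range of $z\cdot v$. Hence $W_p$ and $GHSW_p$ are equivalent to their Euclidean counterparts, and the theorem quoted in Section 2.1 excludes $\gamma'>1/s_p$. ∎

## B Properties

### B.1 Proof of Corollary 3.4

If $HSW_p(\mu,\nu)=0$, letting $R\to\infty$ in (4) gives $\mu=\nu$. The other axioms were proved by Bonet et al. (2023).

Suppose that $HSW_p(\mu_i,\mu)\to0$. For a Lipschitz function $\phi$ supported in $D_R$,

$$\Big|\int\phi\,d(\mu_i-\mu)\Big|\le2\delta\operatorname{Lip}\phi+\|\phi\|_\infty\|K_\delta(\mu_i-\mu)\|_{L^1(D_R)}.$$

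By Proposition 3.2, $\mu_i\to\mu$ vaguely. The convergence is weak, since $\mu$ is a probability.

**HHSW.** We have $B^v\le r$ everywhere, and $B^v\ge r-1$ when $\theta\cdot v\le0$. Since $t\mapsto(t-R)_+$ is 1-Lipschitz,

$$2^{-1/p}\|(r-R-1)_+\|_{L^p(\mu_i)}\le\|(B^v-R)_+\|_{L^p(\lambda\otimes\mu_i)}\le HHSW_p(\mu_i,\mu)+\|(r-R)_+\|_{L^p(\mu)}.$$

Thus $r^p$ is uniformly integrable, and $W_p(\mu_i,\mu)\to0$. The converse follows from $HHSW_p\le W_p$.

**GHSW.** Since $|P^v(x)|\le|\operatorname{artanh}(\theta\cdot v)|$, the norm $\|P^v(x)\|_{L^p(\lambda)}$ is bounded uniformly in $x$. For any coupling $(X_i,X)$ of $\mu_i$ and $\mu$, it follows that

$$GHSW_p^p(\mu_i,\mu)\lesssim\mathbb E\min\{1,d_{\mathbb L}(X_i,X)^p\}.$$

If $\mu_i\to\mu$ weakly, the right side tends to zero for a Skorokhod coupling. ∎

### B.2 Proof of Corollary 4.1

We have $T_R\lesssim R^{1-q/p}$. Fix an admissible $\gamma$ and take $R=\frac\gamma{2\kappa}\log(1/\varepsilon)$ in (4). This gives the upper bound.

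For the lower bound, take $x,x_1$ at radius $R$ whose directions satisfy $|\theta-\theta_1|=\eta:=e^{-R/2}$. Then $d_{\mathbb L}(x,x_1)=R+O(1)$. We have

$$B^v(x)=\log\cosh R+\log(1-\tanh R\ \theta\cdot v),\qquad\tfrac14|v-\theta|^2\le1-\tanh R\ \theta\cdot v\le2.$$

So $B^v(x)-B^v(x_1)$ is bounded in $L^{2p}(\lambda)$ uniformly in $R$, and it is $O(\eta^{1/2})$ where $|v-\theta|\ge\eta^{1/4}$. The remaining directions have measure $O(\eta^{1/4})$. The $L^p(\lambda)$ norm of the difference is therefore $O(\eta^{1/(8p)})$. The same holds for $P^v=(B^{-v}-B^v)/2$.

With $m=MR^{-q}$, take

$$\mu=(1-m)\delta_{x^0}+m\delta_x,\qquad\nu=(1-m)\delta_{x^0}+m\delta_{x_1}.$$

Then $W_p\gtrsim R^{1-q/p}$ and $HSW_p\lesssim e^{-R/(16p)}$. Choose $R=32p\log(1/\varepsilon)$. ∎

### B.3 Proof of Corollary 4.2

Let $\gamma<\gamma_1<\gamma_*$ and $\varepsilon=HSW_1(\mu,\nu)$. We may assume $0<\varepsilon<1$, since $HSW_1$ is a distance and $W_1$ is bounded on the class. Applying (17) with $p=1$ and $s=d$ gives, for every $R\ge1$,

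$$m_j\lesssim R^2e^{nR}2^{jd}\varepsilon+e^{-qR}.$$

Optimizing $R$ for each $j$ and using $m_j\le2$, we get $m_j\lesssim(2^{jd}\varepsilon)^{\gamma_1}$. Now apply Lemma A.4 with $R=1+\frac2q\log(1/\varepsilon)$, for which $T_R\lesssim\varepsilon$. Since $d\gamma_1<1$, this yields $W_1\lesssim R\,\varepsilon^{\gamma_1}\lesssim\varepsilon^\gamma$.

Conversely, take the pair of Proposition 3.3(1) with $m=m_0$. Give each measure the weight $(M-1)e^{-qR}$ and put the remaining mass at $x^0$. The moment bound then holds. Both $W_1$ and $HSW_1$ are homogeneous in $\mu-\nu$, so

$$W_1\gtrsim e^{-qR},\qquad HSW_1\lesssim e^{-(q+n)R}.$$

This excludes $\gamma>q/(q+n)$, and $q/(q+n)=\gamma_*$ when $q\le1$. Finally, the class contains every probability on a small ball around $x^0$. For GHSW, the argument for Theorem 3.1(3) therefore excludes $\gamma>1/d$. ∎
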